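# The optimal regularization parameters of the modified normalized Newton method for $\mathcal Z$-eigenpairs of large Gaussian symmetric tensors

Claude

*Autonomous unpublished manuscript*

**Summary**

The modified normalized Newton method (MNNM) for $\mathcal Z$-eigenpairs of symmetric tensors contains a free regularization parameter $c$. This paper asks what the best choice of $c$ can achieve if it may change at every iteration. We answer this for orthogonally invariant Gaussian tensors of fixed order $m\ge3$ and dimension $n\to\infty$, with an initial vector independent of the tensor. For fixed $k$, the infimum of the relative residual after $k$ iterations converges in probability to $\sqrt{\rho_k}$, where $\rho_0=1$ and $\rho_{k+1}=1-(1+\rho_k/(m-2))^{-(m-2)}$. The limit is attained by choosing $c$ so that each iteration turns through an explicit angle. The optimal residual thus decays only like $k^{-1/2}$, although MNNM is locally cubically convergent. The lower bound remains valid for $k$ up to a constant multiple of $(n/\log n)^{1/5}$, and it also covers Newton's method with any line search.

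**KEYWORDS**

$\mathcal Z$-eigenpairs, Gaussian symmetric tensors, lower bound, modified normalized Newton method, regularization parameter

## 1 | INTRODUCTION

The $\mathcal Z$-eigenvectors of a symmetric tensor, introduced by Qi[1] and Lim,[2] are the critical points of the associated form on the unit sphere. Shifted power methods[3] find the stable ones. To reach the others, Jaffe et al.[4] proposed the Newton correction method (NCM) and its orthogonal variant (O-NCM), which converge locally at a quadratic rate. Zhao et al.[5] added a regularization parameter $c$ and a second solve with the same Jacobian, and proved that the resulting MNNM converges locally at a cubic rate. In their experiments, $c$ changed the attraction regions but not the iteration counts, and no rule for choosing it was given. Li et al.[6] combined Newton directions with line searches. None of these convergence theorems quantifies the progress made before the iterates come close to an eigenvector.

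Gaussian tensors are a standard test class for these methods.[4,5] Their critical points have been counted by the Kac–Rice formula.[7,8] Benning and Döring[9] showed that algorithms which stay in the span of past gradients behave deterministically on such functions in high dimension. Subag[10] analyzed paths with orthogonal increments along extreme eigenvectors of the Hessian. Montanari and Subag adapted that idea to random polynomial systems[11] and proved lower bounds for algorithms that are suitably Lipschitz in the coefficients.[12] A Newton step inverts an indefinite, nearly singular matrix and is not covered by these analyses. Frye et al.[13] observed numerically that singular Hessians obstruct Newton-type searches for critical points of neural network losses.

In this paper we determine the optimal parameters of MNNM for large Gaussian tensors of order $m\ge3$. Define $\rho_k$ and $\theta_k\in(0,\pi/2)$ by

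$$\rho_0=1,\qquad \rho_{k+1}=1-\Big(1+\frac{\rho_k}{m-2}\Big)^{-(m-2)},\qquad \tan^2\theta_k=\frac{\rho_k}{m-2}.\tag{1}$$

Fix $k$ and an initial vector, and let $n\to\infty$. With high probability, no choice of parameters gives a relative residual below $\sqrt{\rho_k}-o(1)$ after $k$ iterations, even if it is made with full knowledge of the tensor (Theorem 3). Parameters for which the iterations turn through $\theta_0,\theta_1,\dots$ exist and attain this value (Theorem 4). The choice matters: for $m\ge4$, parameters with $|c|\gg\sqrt{\log n}$ leave the relative residual at $1+o(1)$. Near a Newton-stable eigenvector, by contrast, $c$ does not even affect the cubic error term (Theorem 1). To our knowledge, no sharp rate for the global phase of a Newton-type tensor eigensolver was known.

The main tool is a formula for the residual on the whole span of the iterates, valid for all parameter choices at once (Theorem 2). Its proof is a first-moment argument of Kac–Rice type applied to entire trajectories. We borrow the device of absorbing determinants into a larger random matrix[7,8] and that of comparing upper and lower bounds on the volume of approximate solutions.[11] A related robust use of first moments appears in the work of Huang and Sellke.[14]

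Section 2 fixes notation and recalls MNNM. Section 3 states and proves the results, with one estimate deferred to the Appendix. Section 4 gives examples, and Section 5 concludes.

## 2 | PRELIMINARIES

### 2.1 | Definitions and operations

Throughout, $m\ge3$ is fixed, $\Sigma$ is the unit sphere of $\mathbb R^n$, and $P_V$ is the orthogonal projection onto $V$. We write $S^r(V)$ for the symmetric tensors of order $r$ over a subspace $V\subset\mathbb R^n$, with the Frobenius inner product. Juxtaposition denotes the symmetrized tensor product. For $e\in\Sigma$ and $\sigma,\sigma'\in S^{r-i}(e^\perp)$,

$$\langle z^r,v_1\cdots v_r\rangle=\prod_j z^Tv_j,\qquad \langle\sigma e^i,\sigma'e^i\rangle=\binom ri^{-1}\langle\sigma,\sigma'\rangle.\tag{2}$$

If $V\perp W$, a tensor over $V\oplus W$ splits into orthogonal parts according to its degree in $W$.

For $\mathcal A\in S^m(\mathbb R^n)$ and $\tau\in S^{m-1}(\mathbb R^n)$, the vector $\mathcal A\tau$ is defined by $v^T\mathcal A\tau=\langle\mathcal A,\tau v\rangle$. The matrix $\mathcal Ax^{m-2}$ maps $v$ to $\mathcal A(x^{m-2}v)$. For $x\in\Sigma$, put

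$$\mu(x)=\langle\mathcal A,x^m\rangle,\qquad g(x)=\mathcal Ax^{m-1}-\mu(x)x,\qquad H(x)=(m-1)\mathcal Ax^{m-2}-\mu(x)I.\tag{3}$$

Then $x$ is a $\mathcal Z$-eigenvector if and only if $g(x)=0$. Let the columns of $U_x$ be an orthonormal basis of $x^\perp$, and let $H_p(x)=U_x^TH(x)U_x$. An eigenvector is *Newton-stable* if $H_p$ is nonsingular there.

We call $\mathcal A$ *Gaussian* if it is a standard Gaussian vector of $S^m(\mathbb R^n)$, that is, the symmetrization of an array of independent $\mathcal N(0,1)$ entries. This ensemble is orthogonally invariant. It differs from the test tensors of References 4 and 5 in scale and in the variances of entries with repeated indices. The *normalized residual*

$$\operatorname{res}(x)=\sqrt{m/n}\,\|g(x)\|$$

tends to $1$ in probability at any $x$ chosen independently of $\mathcal A$.

By Banach's theorem,[15] the maximum of $|\mu|$ on $V\cap\Sigma$ equals the maximum of $|\langle\mathcal A,z_1\cdots z_m\rangle|$ over $z_i\in V\cap\Sigma$. A union bound over a $1/(2m)$-net in each argument gives $C_0=C_0(m)$ such that

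$$\mathcal G=\Big\{\max_\Sigma|\mu|\le C_0\sqrt n\Big\}$$

has probability at least $1-\exp(-n)$.

### 2.2 | Modified normalized Newton method

Let $J(x;c)=H(x)-mx(\mathcal Ax^{m-1})^T+(2\mu(x)+c)xx^T$. One iteration of MNNM[5] maps $x\in\Sigma$ to $x^+$ by

$$J(x;c)\Delta x=-g(x),\quad y=\frac{x+\Delta x}{\|x+\Delta x\|},\quad J(x;c)\Delta y=-g(y),\quad x^+=\frac{y+\Delta y}{\|y+\Delta y\|}.\tag{4}$$

We allow a different parameter $c_i$ in each iteration $x^{(i)}\mapsto x^{(i+1)}$. NCM is the first half of (4) with $c=-2\mu(x)$. O-NCM normalizes $x-Q(x)g(x)$, where $Q(x)=U_xH_p(x)^{-1}U_x^T$.

With $\hat g=U_x^Tg(x)$, direct multiplication gives

$$(x\ \ U_x)^TJ(x;c)(x\ \ U_x)=\begin{pmatrix}c&-\hat g^T\\(m-1)\hat g&H_p(x)\end{pmatrix}.\tag{5}$$

If $H_p(x)$ is nonsingular, then $\det J(x;c)=(c+(m-1)q)\det H_p(x)$, where $q=\hat g^TH_p(x)^{-1}\hat g$.

## 3 | THE OPTIMAL PARAMETERS OF MNNM

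### 3.1 | The parameter near an eigenvector

We first show that the local error constant cannot be used to choose $c$.

**Theorem 1.** *Let $x_*$ be a Newton-stable $\mathcal Z$-eigenvector of any real symmetric tensor. The iterates $x^+$ obtained from $x$ with two fixed nonzero values of $c$ differ by $O(\|x-x_*\|^4)$ as $x\to x_*$.*

*Proof.* Put $\omega=\|x-x_*\|$, and let $\Phi_x(z)$ be the normalization of $z-Q(x)g(z)$. For $z\in\Sigma$ within $O(\omega)$ of $x_*$, let $\Delta=-J(x;c)^{-1}g(z)$ and $\alpha=x^T\Delta$. By (5) and $z^Tg(z)=0$,

$$c\alpha=g(x)^T\Delta+(z-x)^Tg(z)=O(\omega\|g(z)\|),\qquad \Delta=\alpha x-Q(x)\big(g(z)+(m-1)\alpha g(x)\big).$$

Hence $z+\Delta=(1+\alpha)(z-Q(x)g(z))+O(\omega^2\|g(z)\|)$, and its normalization is $\Phi_x(z)+O(\omega^2\|g(z)\|)$.

The map $\Phi_x$ fixes $x_*$, and its derivative along $\Sigma$ vanishes at $x=z=x_*$. It is therefore $O(\omega)$-Lipschitz within distance $O(\omega)$ of $x_*$. Thus $y=\Phi_x(x)+O(\omega^3)$, $g(y)=O(\omega^2)$ and $x^+=\Phi_x(\Phi_x(x))+O(\omega^4)$. The leading term does not involve $c$. ∎

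### 3.2 | A formula for the residual

From now on $\mathcal A$ is Gaussian, $x^{(0)}\in\Sigma$ is fixed, and $n$ is sufficiently large. We also fix an integer $R\ge1$. The letter $C$ denotes constants that depend only on $m$ and $R$. Let

$$\mathcal K(V)=\Big\{b^{m-2}w+\sum_{i=1}^R\alpha_iz_i^{m-1}:\ b,w,z_i\in V,\ \alpha_i\in\mathbb R\Big\}.$$

**Definition 1.** A *Newton chain* of length $l$ consists of subspaces $\operatorname{span}\{x^{(0)}\}=V_0\subset\dots\subset V_l$ with $\dim V_j=j+1$ and *base points* $b_j\in V_{j-1}\cap\Sigma$, such that for $1\le j\le l$,

$$H(b_j)w_j+\sum_{i=1}^R\alpha_{ji}\mathcal Az_{ji}^{m-1}\in V_{j-1}\tag{6}$$

for some $w_j\in V_j\setminus V_{j-1}$, $z_{ji}\in V_{j-1}$ and $\alpha_{ji}\in\mathbb R$. The chain *uses at most $k$ Jacobians* if $b_1,\dots,b_l$ consists of at most $k$ runs of equal terms.

The range of $J(x;c)-H(x)$ lies in $\operatorname{span}\{x\}$. Hence $k$ iterations of MNNM, with any parameters, generate a chain with $R=1$ and $l\le2k$ that uses at most $k$ Jacobians. One adjoins $\Delta x$ and $\Delta y$ in turn, skipping a vector that is already in the current space. NCM and O-NCM with arbitrary step lengths also generate chains.

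Put $e_0=x^{(0)}$, let $e_j$ be a unit vector in $V_j\cap V_{j-1}^\perp$, and let

$$T=\operatorname{span}\{b_j^{m-2}e_j:1\le j\le l\}.$$

These generators are orthogonal, with squared norm $1/(m-1)$. A Newton correction is dominated by the nearly null directions of the Jacobian, so one expects $\mathcal A$ almost to annihilate $T$. The next theorem says that the linear solves achieve this and nothing more.

**Theorem 2.** *There are $\kappa,C_1>0$, depending only on $m$ and $R$, with the following property. Let $d\ge1$ be an integer and let $C_1\sqrt{d^3\log n/n}\le\varepsilon\le1/d$. With probability at least $1-2\exp(-\kappa\varepsilon^2n)$, the event $\mathcal G$ holds and every Newton chain of length $l\le d$ satisfies*

$$\Big|\sqrt{m/n}\,\|P_{V_l^\perp}\mathcal A\mathcal B\|-\operatorname{dist}(\mathcal B,T)\Big|\le\varepsilon\|\mathcal B\|\qquad(\mathcal B\in\mathcal K(V_l)),\tag{7}$$

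$$|\mu(z)|\le d\varepsilon\sqrt n\qquad(z\in V_l\cap\Sigma).\tag{8}$$

To prove it, we first bring a chain into an orthogonal form. Put $s^2=1/(m(m-1))$ and $\nu_j=\mu(b_j)/(m-1)$. Rescale (6) so that $w_j-e_j\in V_{j-1}$, and divide by $m-1$. This gives $\hat\sigma_j\in\mathcal K(V_{j-1})$ with

$$\mathcal A(b_j^{m-2}e_j+\hat\sigma_j)\in\nu_je_j+V_{j-1}.$$

Apply the Gram–Schmidt process, without normalization, to the tensors $b_j^{m-2}e_j+\hat\sigma_j$. The first $j-1$ of them lie in $S^{m-1}(V_{j-1})$ and are mapped into $V_{j-1}$ by $\mathcal A$. We therefore obtain orthogonal tensors $\tau_j$ with

$$\tau_j=b_j^{m-2}e_j+\sigma_j,\qquad \xi_j:=P_{V_{j-1}^\perp}\mathcal A\tau_j-\nu_je_j=0,\tag{9}$$

where $\sigma_j$ is the component of $\hat\sigma_j$ orthogonal to $\tau_1,\dots,\tau_{j-1}$. Let $\delta_j=\sqrt{m-1}\,\|\sigma_j\|$ and $\widetilde T=\operatorname{span}\{\tau_1,\dots,\tau_l\}$.

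Complete $e_0,\dots,e_l$ to an orthonormal basis $e_0,\dots,e_{n-1}$. The tensors $\tau_je_i$ with $i\ge j$ are pairwise orthogonal. For different $i$, this holds because the last basis vector in every monomial of $\tau_je_i$ is $e_i$. For equal $i$, it follows from (2) and the orthogonalization. Equation (2) also gives

$$\|\tau_je_j\|^2=s^2(2+\delta_j^2),\qquad \|\tau_je_i\|^2=s^2(1+\delta_j^2)\quad(i>j).\tag{10}$$

Call the chain *tame* if $\delta_j\le n$ and $|\nu_j|\le s\sqrt n$ for all $j$. A *probe* is a pair $(\varphi,z)$, where $z\in V_l\cap\Sigma$ and $\varphi$ is a unit tensor in $(I-P_{\widetilde T})\mathcal K(V_l)$. For instance, one may take $\varphi=e_l^{m-1}$. Let $\chi$ be the component of $z^m$ orthogonal to all $\tau_je_i$ with $i\ge j$, and put

$$X=\sqrt m\,\|P_{V_l^\perp}\mathcal A\varphi\|-\sqrt{n-l-1},\qquad Y=\langle\mathcal A,\chi\rangle.$$

The following estimate is proved in the Appendix.

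**Proposition 1.** *Let $0\le l\le\sqrt n$ and $t>0$. With probability at least $1-\exp(-t)$, either $\mathcal G$ fails or every tame chain of length $l$ and every probe satisfy*

$$\Psi:=n\sum_{j=1}^l\log(1+\delta_j^2)+X^2+Y^2\le4t+C(l+1)^3\log n.\tag{11}$$

*Proof of Theorem 2.* Apply Proposition 1 for $l=0,\dots,d$ with $t=\kappa\varepsilon^2n+\log(d+1)$, and put $\lambda=\sqrt{5\kappa}\,\varepsilon$. We take $\kappa$ small and then $C_1$ large, so that $(d+1)/n\le\lambda\le\varepsilon/4$. With the stated probability, $\mathcal G$ holds and $\Psi\le\lambda^2n$ for all tame chains of length at most $d$.

Consider such a chain. The bound on $\Psi$ gives $\sum_j\delta_j^2\le2\lambda^2$. Since $P_{V_l^\perp}\mathcal A$ vanishes on $\widetilde T$, the bound on $X$ gives

$$\Big|\sqrt{m/n}\,\|P_{V_l^\perp}\mathcal A\mathcal B\|-\operatorname{dist}(\mathcal B,\widetilde T)\Big|\le2\lambda\operatorname{dist}(\mathcal B,\widetilde T)\qquad(\mathcal B\in\mathcal K(V_l)).\tag{12}$$

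The spaces $T$ and $\widetilde T$ have equal dimension. By (9) and the Cauchy–Schwarz inequality, each unit tensor of $T$ is within $(\sum_j\delta_j^2)^{1/2}$ of $\widetilde T$. Hence $\|P_T-P_{\widetilde T}\|\le2\lambda$, and (7) follows.

Next let $M_j=\max_{V_j\cap\Sigma}|\mu|$ and $M_{-1}=0$. For $z\in V_l\cap\Sigma$, put $\zeta_j=z^Te_j$ and $a_j=\|P_{V_j}z\|^2$. Expanding $z^m$ and using (9) and (10), we get

$$\mu(z)=Y+\sum_{j=1}^l\nu_j\,\frac{(z^Tb_j)^{m-2}\zeta_j^2+\zeta_j\langle z^{m-1},\sigma_j\rangle}{s^2(2+\delta_j^2)}.$$

The terms containing $\sigma_j$ contribute at most $C\sqrt n\sum_j|\zeta_j|\delta_j\le C\lambda\sqrt n$. For the others, use $|\nu_j|/(2s^2)\le\frac m2M_{l-1}$ and $(z^Tb_j)^2\le a_{j-1}$. This gives

$$|\mu(z)|\le M_{l-1}\sum_{j=1}^l\frac m2a_{j-1}^{m/2-1}(a_j-a_{j-1})+C\lambda\sqrt n\le M_{l-1}+C\lambda\sqrt n,$$

because the sum is at most $\int_0^1\frac m2a^{m/2-1}da=1$. Initial segments of a tame chain are tame. Hence, for small $\kappa$,

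$$M_l\le C(d+1)\lambda\sqrt n\le s\,d\varepsilon\sqrt n\le s\sqrt n.\tag{13}$$

This proves (8) for tame chains.

It remains to show that every chain of length $l\le d$ is tame. By induction, assume that its first $l-1$ steps form a tame chain. Then $|\nu_l|\le M_{l-1}\le s\sqrt n$ by (13). By (9) and $\mathcal G$,

$$\|P_{V_{l-1}^\perp}\mathcal A\hat\sigma_l\|\le|\nu_l|+\|\mathcal A(b_l^{m-2}e_l)\|\le2C_0\sqrt n.$$

Applying (12) to the shorter chain with $\mathcal B=\hat\sigma_l$ gives $\|\sigma_l\|\le C$. So $\delta_l\le n$. ∎

### 3.3 | A lower bound for all parameters

For $a,\rho\in[0,1]$, define

$$\psi(a,\rho)=1-(1-\rho)a^{m-1}-(m-1)a^{m-2}(1-a).$$

The minimum over $a$ is attained at $a=(m-2)/(m-2+\rho)$, where $\psi=1-a^{m-2}$. So (1) says that

$$\rho_{k+1}=\min_a\psi(a,\rho_k)=\psi(\cos^2\theta_k,\rho_k).\tag{14}$$

Bernoulli's inequality gives $\rho_k/(1+\rho_k)\le\rho_{k+1}<\rho_k$, and $\rho_k\to0$. Taylor expansion of (1) gives $\rho_{k+1}^{-1}-\rho_k^{-1}\to\frac{m-1}{2(m-2)}$. Hence

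$$\rho_k\ge\frac1{k+1},\qquad \rho_k\sim\frac{2(m-2)}{(m-1)k}\quad(k\to\infty).\tag{15}$$

**Theorem 3.** *On the event of Theorem 2, every Newton chain of length $l\le d$ that uses at most $k$ Jacobians satisfies*

$$\operatorname{res}(z)\ge\sqrt{\rho_k}-\varepsilon\qquad\text{for all }z\in V_l\cap\Sigma.$$

*In particular, for $d=2k$, this holds at the first $k$ iterates of MNNM for all parameters $c_0,\dots,c_{k-1}$ simultaneously.*

*Proof.* Since $\|g(z)\|\ge\|P_{V_l^\perp}\mathcal Az^{m-1}\|$, by (7) it suffices to show that $\|P_Tz^{m-1}\|^2\le1-\rho_k$. Split the base points into $k$ runs, some possibly empty. Let $a_i$ now denote the squared norm of the projection of $z$ onto the space reached after $i$ runs. Then $a_0\le\dots\le a_k=1$ and

$$\|P_Tz^{m-1}\|^2=(m-1)\sum_{j=1}^l(z^Tb_j)^{2m-4}(z^Te_j)^2\le\sum_{i=0}^{k-1}(m-1)a_i^{m-2}(a_{i+1}-a_i).$$

By (14) with $a=a_i/a_{i+1}$,

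$$(m-1)a_i^{m-2}(a_{i+1}-a_i)\le(1-\rho_{i+1})a_{i+1}^{m-1}-(1-\rho_i)a_i^{m-1}.$$

This is trivially true when $a_{i+1}=0$. Summing over $i$ proves the claim. ∎

The failure probability is small enough to rule out random restarts as a remedy.

**Corollary 1.** *There is $\kappa'=\kappa'(m)>0$ such that the following holds for $1\le k\le\kappa'(n/\log n)^{1/5}$. Consider the initial vectors from which some choice of parameters brings MNNM within distance $\kappa'/\sqrt k$ of a $\mathcal Z$-eigenvector in at most $k$ iterations. With probability at least $1-2\exp(-\kappa'n/k^2)$, they have normalized surface measure at most $\exp(-\kappa'n/k^2)$.*

*Proof.* Take $d=2k$ and $\varepsilon=1/(4k)$. By Theorem 3 and (15), all iterates from a fixed initial vector have $\operatorname{res}\ge1/(3\sqrt k)$, except with probability $2\exp(-\kappa n/(16k^2))$. On $\mathcal G$, the function $\operatorname{res}$ is $C$-Lipschitz on $\Sigma$, and it vanishes at eigenvectors. Now integrate over the initial vector and apply Markov's inequality. ∎

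### 3.4 | Parameters that attain the bound

In this subsection $k$ is fixed, $R=1$, $d=2k$, and we work on the event of Theorem 2. Let $x=x^{(i)}$ with $i<k$. Let $V$ and $T$ belong to the chain generated so far, and let $V'$ and $T'$ be the corresponding spaces after one more iteration. We use the nondegeneracy condition

$$\operatorname{dist}(x^{m-2}v,T)\ge h\|v\|\qquad\text{for all }v\in V.\tag{16}$$

It holds for $i=0$ with $h=1$.

**Lemma 1.** *Assume (16), and let $\varepsilon$ be sufficiently small in terms of $m,k,h$. If the linear systems in (4) are solvable, then both normalizations are defined. With $\alpha=x^Tx^+$ and constants depending only on $m,k,h$, the following hold.*

*(i) If $c\ne0$, then $\alpha=O(\varepsilon+\varepsilon\sqrt n/|c|)$.*

*(ii) $\operatorname{dist}((x^+)^{m-1},T')^2=\psi\big(\alpha^2,\operatorname{dist}(x^{m-1},T)^2\big)+O(\varepsilon)$.*

*(iii) Suppose that $|\alpha|\le1-h$, and that $|\alpha|\ge h$ or $m\ge4$. Then (16) holds for $x^+,V',T'$ with some $h'=h'(m,h)>0$.*

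*Proof.* Extending the chain to $V\oplus W$, with $W\perp V$, by steps with base point $x$ replaces $T$ by $T\oplus x^{m-2}W$. Suppose that $\mathcal B\in\mathcal K(V\oplus W)$ and $\mathcal A\mathcal B\in V\oplus W$. By (7), the part of $\mathcal B$ of degree $0$ in $W$ is within $\varepsilon\|\mathcal B\|$ of $T$, and the part of degree at least $2$ has norm at most $\varepsilon\|\mathcal B\|$.

First adjoin $\Delta x$ and take $\mathcal B=(m-1)x^{m-2}\Delta x+x^{m-1}$. With $L_1=1+\|\Delta x\|$, the part of degree $0$ and (16) give

$$P_V\Delta x=-\frac{x}{m-1}+O(\varepsilon L_1).\tag{17}$$

If $\|\Delta x\|\le2$, this implies $\|x+\Delta x\|\ge\frac12-O(\varepsilon)$. Otherwise $\|x+\Delta x\|\ge L_1/3$. Hence $y$ is defined, and $P_Vy=\beta x+O(\varepsilon)$ with $0<\beta=O(1/L_1)$.

Next adjoin $\Delta y$, write $V'=V\oplus W$, and take $\mathcal B=(m-1)x^{m-2}\Delta y+y^{m-1}$. With $L_2=1+\|\Delta y\|$, the part of degree $0$ gives

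$$P_V(y+\Delta y)=\Big(\beta-\frac{\beta^{m-1}}{m-1}\Big)x+O(\varepsilon L_2).$$

Let $p=\|P_Wy\|^2$. The part of degree at least $2$ has squared norm

$$\sum_{j\ge2}\binom{m-1}jp^j(1-p)^{m-1-j}\ge p^2,$$

so $p=O(\varepsilon L_2)$. If $\|\Delta y\|\le2$, it follows that $\beta=1+O(\varepsilon)$ and $\|y+\Delta y\|\ge\frac12-O(\varepsilon)$. Otherwise $\|y+\Delta y\|\ge L_2/3$. So $x^+$ is defined, and

$$P_Vx^+=\alpha x+O(\varepsilon),\qquad \alpha=O(\varepsilon+1/L_1).\tag{18}$$

(i) The first row of (5) reads $c\,x^T\Delta x=g(x)^T\Delta x$. By (8) and Banach's theorem, the right side is $O(\varepsilon\sqrt nL_1)$. Comparing with (17) gives $1/L_1=O(\varepsilon+\varepsilon\sqrt n/|c|)$. Now use (18).

(ii) By (18), up to $O(\varepsilon)$, the projections of $(x^+)^{m-1}$ onto $T$ and $x^{m-2}W$ have squared norms $\alpha^{2m-2}\|P_Tx^{m-1}\|^2$ and $(m-1)\alpha^{2m-4}(1-\alpha^2)$. Subtract both from $1$.

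(iii) Let $u=P_Wx^+$ and $\tilde x=\alpha x+u=x^++O(\varepsilon)$. Then $\|u\|^2\ge h/2$. For $v=v_0+v_1$ with $v_0\in V$ and $v_1\in W$, put $D=\operatorname{dist}(\tilde x^{m-2}v,T')$. Tensors in $T'$ have degree at most $1$ in $W$. The part of $\tilde x^{m-2}v$ of degree $m-1$ is $u^{m-2}v_1$, whose norm is at least $\|u\|^{m-2}\|v_1\|/\sqrt{m-1}$. Hence $\|v_1\|=O(D)$ and $\operatorname{dist}(\tilde x^{m-2}v_0,T')=O(D)$.

If $m\ge4$, the part $u^{m-2}v_0$ has degree at least $2$, so $\|v_0\|=O(D)$. If $|\alpha|\ge h$, the part $\alpha^{m-2}x^{m-2}v_0$ and (16) give the same bound. Thus $\|v\|=O(D)$. Replacing $\tilde x$ by $x^+$ changes $D$ by $O(\varepsilon\|v\|)$. ∎

**Theorem 4.** *Fix $m\ge3$ and $k\ge1$. There are $\varepsilon_0,C_2>0$, depending only on $m$ and $k$, such that the following holds almost surely on the event of Theorem 2 with $R=1$, $d=2k$ and $\varepsilon\le\varepsilon_0$.*

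*(i) There are nonzero parameters $c_0,\dots,c_{k-1}$ for which all Jacobians are nonsingular and*

$$\big|(x^{(i)})^Tx^{(i+1)}-\cos\theta_i\big|\le\varepsilon\qquad(0\le i<k).\tag{19}$$

*Every such choice gives $|\operatorname{res}(x^{(i)})-\sqrt{\rho_i}|\le C_2\varepsilon$ for $0\le i\le k$.*

*(ii) Let $m\ge4$ and $\varepsilon\le\eta\le\varepsilon_0$. Every run with all $|c_i|\ge\varepsilon\sqrt n/\eta$ has $|\operatorname{res}(x^{(i)})-1|\le C_2\eta$ for $0\le i\le k$.*

*Consequently, for fixed $m\ge3$ and $k$,*

$$\inf_{c_0,\dots,c_{k-1}}\frac{\|g(x^{(k)})\|}{\|g(x^{(0)})\|}\longrightarrow\sqrt{\rho_k}\qquad\text{in probability as }n\to\infty.\tag{20}$$

*Proof.* By (7), (8) and Banach's theorem, $\operatorname{res}(x)=\operatorname{dist}(x^{m-1},T)+O(\varepsilon)$ at each iterate.

Under (19), $\alpha$ stays bounded away from $0$ and $1$. So Lemma 1(iii) maintains (16) for $k$ iterations, with $h$ depending only on $m$ and $k$. Lemma 1(ii) and (14) then give the residuals in (i). In case (ii), Lemma 1(i) gives $\alpha=O(\eta)$. Condition (16) persists because $m\ge4$, and $\psi(\alpha^2,\cdot)=1+O(\eta)$.

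We construct the parameters in (i) inductively, keeping

$$f(x):=\det H_p(x)\det J(x;0)$$

nonzero at each iterate. This function is polynomial in $x$, since $\det H_p(x)=\partial_c\det J(x;c)$. It is almost surely nonzero at $x^{(0)}$.

Suppose $f(x)\ne0$ at $x=x^{(i)}$. Then $q\ne0$, and $J(x;c)$ is nonsingular on the half-line $cq\ge0$. By Lemma 1, $x^+$ is a real analytic function of $c$ there. At $c=0$ we have $J(x;0)x=(m-1)g(x)$, so $\Delta x=\Delta y=-x/(m-1)$ and $x^+=x$. For $|c|\ge\sqrt n$, Lemma 1(i) gives $x^Tx^+=O(\varepsilon)$. Hence $x^Tx^+=\cos\theta_i$ for some $c\ne0$ on the half-line.

The analytic function $c\mapsto f(x^+)$ is nonzero at $c=0$, so its zeros are isolated. A small change of $c$ therefore ensures both (19) and $f(x^+)\ne0$.

Finally, (20) follows from (i) and Theorem 3 with $\varepsilon=n^{-1/4}$. ∎

Taking $\varepsilon$ of order $\sqrt{\log n/n}$ in (ii) shows that, for $m\ge4$ and fixed $k$, MNNM makes no asymptotic progress when $\min_i|c_i|/\sqrt{\log n}\to\infty$. The rule (19), on the other hand, requires only a scalar search in each iteration, and its angles do not depend on $k$.

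The second solve in (4) brings no gain in this regime. Indeed, the O-NCM correction $u=-Q(x)g(x)$ satisfies (17) and $x^Tu=0$, so $P_Vu=O(\varepsilon\|u\|)$. The damped step $x^+=\cos\theta_i\,x+\sin\theta_i\,u/\|u\|$ therefore satisfies the first relation in (18), which is all that the proofs of Lemma 1(ii) and (iii) require. Whenever its corrections exist, this one-solve method also attains $\sqrt{\rho_k}+O(\varepsilon)$.

## 4 | EXAMPLES

The values in this section are computed from (1). They are limits as $n\to\infty$ and not the results of simulations.

**Example 1.** For $m=3$, the recursion gives $\rho_k=1/(k+1)$ and $\tan\theta_k=1/\sqrt{k+1}$. By (18) and (19), the optimal iterate $x^{(k)}$ is asymptotically the normalized sum of $k+1$ orthonormal vectors. Reducing the residual by a factor of $10$ takes $99$ optimally tuned iterations.

**Example 2.** Table 1 lists the first optimal angles and residuals for $m=3$ and $m=4$.

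**TABLE 1** Optimal angles and limiting relative residuals

| $k$ | $\theta_k$ ($m=3$) | $\sqrt{\rho_k}$ ($m=3$) | $\theta_k$ ($m=4$) | $\sqrt{\rho_k}$ ($m=4$) |
|---|---|---|---|---|
| 0 | 45.0° | 1.000 | 35.3° | 1.000 |
| 1 | 35.3° | 0.707 | 27.8° | 0.745 |
| 2 | 30.0° | 0.577 | 23.8° | 0.623 |
| 3 | 26.6° | 0.500 | 21.1° | 0.546 |
| 4 | 24.1° | 0.447 | 19.2° | 0.493 |

**Example 3.** Zhao et al.[5] stop each run after $500$ iterations and restart at random. By (15), for every fixed $m\ge3$ and sufficiently large $n$, such a run fails with high probability to reduce the residual by a factor of $23$, whatever the parameters. By Corollary 1, the number of restarts needed to find even one eigenvector is exponential in $n$ with high probability. This does not conflict with the success reported in small dimensions.

## 5 | CONCLUSIONS

For Gaussian symmetric tensors of fixed order $m\ge3$, we determined the smallest residual that a fixed number of MNNM iterations can reach as $n\to\infty$, together with a parameter rule that attains it. The optimal residual is of order $k^{-1/2}$. Line searches and a bounded number of further solves with the same Jacobian do not improve it. Methods that take gradient steps or change the diagonal shift of the Hessian are not covered by the lower bound.

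The lower bound was proved for $k$ up to order $(n/\log n)^{1/5}$, and its attainment for fixed $k$. We have not determined how many optimally tuned iterations are needed to enter the region of cubic convergence.

## REFERENCES

1. Qi L. Eigenvalues of a real supersymmetric tensor. J Symb Comput. 2005;40:1302–1324.
2. Lim LH. Singular values and eigenvalues of tensors: a variational approach. Proceedings of IEEE CAMSAP; 2005. p. 129–132.
3. Kolda TG, Mayo JR. Shifted power method for computing tensor eigenpairs. SIAM J Matrix Anal Appl. 2011;32:1095–1124.
4. Jaffe A, Weiss R, Nadler B. Newton correction methods for computing real eigenpairs of symmetric tensors. SIAM J Matrix Anal Appl. 2018;39:1071–1094.
5. Zhao R, Zheng B, Liang M, Xu Y. A locally and cubically convergent algorithm for computing $\mathcal Z$-eigenpairs of symmetric tensors. Numer Linear Algebra Appl. 2020;e2284.
6. Li DH, Bai X, Xu J. Feasible Newton's methods for symmetric tensor Z-eigenvalue problems; 2022. arXiv:2203.06842.
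7. Fyodorov YV. Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices. Phys Rev Lett. 2004;92:240601.
8. Auffinger A, Ben Arous G, Černý J. Random matrices and complexity of spin glasses. Commun Pure Appl Math. 2013;66:165–201.
9. Benning F, Döring L. Gradient span algorithms make predictable progress in high dimension. J Mach Learn Res. 2026;27. arXiv:2410.09973.
10. Subag E. Following the ground-states of full-RSB spherical spin glasses; 2018. arXiv:1812.04588.
11. Montanari A, Subag E. On Smale's 17th problem over the reals; 2024. arXiv:2405.01735.
12. Montanari A, Subag E. Tight Lipschitz hardness for solving random polynomial equations; 2026. arXiv:2611.28390.
13. Frye CG, Simon J, Wadia NS, Ligeralde A, DeWeese MR, Bouchard KE. Critical point-finding methods reveal gradient-flat regions of deep network losses; 2020. arXiv:2003.10397.
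14. Huang B, Sellke M. Strong topological trivialization of multi-species spherical spin glasses; 2023. arXiv:2308.09677.
15. Banach S. Über homogene Polynome in $(L^2)$. Studia Math. 1938;7:36–44.
16. Mehta ML. Random matrices. 3rd ed. Amsterdam: Elsevier, 2004.
17. Warren HE. Lower bounds for approximation by nonlinear manifolds. Trans Amer Math Soc. 1968;133:167–178.
18. Pollack R, Roy MF. On the number of cells defined by a set of polynomials. C R Acad Sci Paris Sér I. 1993;316:573–577.

## APPENDIX

Put $\gamma=n^{-2}$. For a symmetric matrix $N$, let

$$D(N)=\det(N^2+\gamma^2I)^{1/2}=|\det(N-\sqrt{-1}\,\gamma I)|.$$

A GOE matrix is a symmetric Gaussian matrix with independent centered entries on and above the diagonal, of variance $2$ on it and $1$ off it. In size $p$, its eigenvalues have density $Z_p^{-1}\prod_{i<j}|y_i-y_j|\exp(-\sum_iy_i^2/4)$. Mehta's integral[16] gives

$$Z_p/Z_{p-1}=2^{p/2}\sqrt{2\pi}\,\Gamma(1+p/2)/\Gamma(3/2).\tag{A1}$$

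To prove Proposition 1, we need the following auxiliary lemma.

**Lemma 2.** *Let $G$ be a GOE matrix of size $p\in[n/2,n]$, let $\nu\in\mathbb R$, and put $N=sG-\nu I$. For integers $1\le l\le n$,*

$$\mathbb E\big[D(N)^l\mathbf 1_{\|N\|\le n}\big]\le n^{Cl^2}\Big[(s^2p/\mathrm e)^{p/2}\exp\big(\nu^2/(4s^2)\big)\Big]^l.$$

*Proof.* Define

$$\mathcal I=\int_{\mathbb R^l}\prod_{i=1}^l|\det(G-y_iI)|\exp(-y_i^2/4)\prod_{i<j}|y_i-y_j|\,dy.$$

By (A1) and Stirling's formula, $\mathbb E\mathcal I=Z_{p+l}/Z_p\le n^{Cl^2}(p/\mathrm e)^{pl/2}$.

By the Poisson formula, $\log D(N)$ is the mean of $\log|\det(N-tI)|$ under the Cauchy density $\gamma/(\pi(t^2+\gamma^2))$. Let $F$ be the mean of the same function under this law conditioned on $|t|\le1$. If $\|N\|\le n$, the region $|t|>1$ contributes at most $Cn\gamma\log n\le1$. Hence $\log D(N)\le1+\max(F,0)$.

Now apply Jensen's inequality to $\mathcal I$, sampling $y_i=(\nu+t_i)/s$ with independent $t_i$ from the conditioned law. Each $y_i$ has density at most $n^2$ and second moment at most $(\nu^2+1)/s^2$. The density bound implies that the mean of $\log|y_i-y_j|$ is at least $-C\log n$. Therefore

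$$\log\mathcal I\ge l(F-p\log s)-l\nu^2/(4s^2)-Cl^2\log n.$$

So, when $\|N\|\le n$,

$$D(N)^l\le\mathrm e^l\Big(1+n^{Cl^2}s^{pl}\exp\big(l\nu^2/(4s^2)\big)\,\mathcal I\Big).$$

Take expectations and use $s^2p\ge\mathrm e$. ∎

We now prove Proposition 1.

*Proof.* Put $\eta_j=n^{-K(l+1-j)}$ for $0\le j\le l$, where $K=K(m,R)$ is a large constant chosen in Step 3.

*Step 1: a finite set of patterns.* The *pattern* of a tame chain and a probe is the list of the numbers $\nu_j$ and of the coordinates of $b_j,\sigma_j,\varphi,z$ in the frame $(e_0,\dots,e_l)$. Let $\mathcal P$ be the deterministic set of all patterns that occur for some symmetric tensor.

A pattern can be attached to any orthonormal frame with $e_0=x^{(0)}$. This defines $V_j,\tau_j,\xi_j,X,Y,\Psi$ by the formulas of Section 3.2. The orthogonality relations and (10) remain valid, but $\xi_j$ need not vanish.

A pattern has at most $n^C$ coordinates, each bounded by $n$. They are fixed rational functions of at most $C(l+1)^2$ real variables, namely the $\nu_j$ and the coordinates and coefficients that define $b_j$, $\hat\sigma_j$, $z$ and a preimage of $\varphi$ in $\mathcal K(V_l)$. By the Gram–Schmidt formulas, the numerators and denominators have degree at most $C(l+1)$, and the denominators are positive Gram determinants. So the cell of a grid of mesh $\eta_0$ that contains a pattern is determined by the signs of at most $n^C/\eta_0$ polynomials of that degree.

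By the bound of Warren[17] and Pollack and Roy,[18] $L$ polynomials of degree at most $r$ in $v$ real variables have at most $(CLr)^v$ sign vectors in $\{-1,0,1\}^L$. Choosing one pattern from each occupied cell gives $\mathcal P_0\subset\mathcal P$ with

$$\log|\mathcal P_0|\le CK(l+1)^3\log n.\tag{A2}$$

*Step 2: an upper bound in expectation.* For a pattern $\pi$ and a frame, let $N_j$ and $N_j^0$ be the compressions of $\mathcal Ab_j^{m-2}-\nu_jI$ to $V_{j-1}^\perp$ and $V_l^\perp$, respectively. Put $D_j=D(N_j^0)\mathbf 1_{\|N_j^0\|\le n}$. Let $f_j$ be the density of $\mathcal N(0,\eta_j^2I)$ on $V_{j-1}^\perp$, a space of dimension $n-j$. Define

$$\Omega(\pi)=\int\exp(\Psi/4)\prod_{j=1}^lD_jf_j(\xi_j)\;de_l\cdots de_1,$$

where $e_j$ ranges over the unit sphere of $V_{j-1}^\perp$ with surface measure.

Fix the frame. Then $\xi_1,\dots,\xi_l$, $X$, $Y$ and the family $(N_j^0)_j$ are mutually independent. Indeed, they depend on the inner products of $\mathcal A$ with the mutually orthogonal families

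$$\{\tau_je_i\}_{i\ge j}\ \ (1\le j\le l),\qquad \{\varphi e_i\}_{i>l},\qquad \{\chi\},\qquad \{b_j^{m-2}e_ie_{i'}\}_{j\le l<i,i'}.$$

Put $p=n-l-1$. The variable $X+\sqrt p$ is the norm of a standard Gaussian vector in $\mathbb R^p$, and $Y$ is centered Gaussian with variance at most $1$. By Gaussian concentration, $\mathbb E\exp((X^2+Y^2)/4)\le C$.

By (2), each $(N_j^0+\nu_jI)/s$ is a GOE matrix of size $p$. Hölder's inequality and Lemma 2 give

$$\mathbb E\prod_jD_j\le n^{Cl^2}\prod_j(s^2p/\mathrm e)^{p/2}\exp\big(\nu_j^2/(4s^2)\big).$$

Write $r=n-j$ and $u=\delta_j^2+\eta_j^2/s^2$. By (10),

$$\exp\Big(\frac{\nu_j^2}{4s^2}\Big)\,\mathbb Ef_j(\xi_j)=(2\pi s^2)^{-r/2}(1+u)^{-(r-1)/2}(2+u)^{-1/2}\exp\Big(\frac{\nu_j^2u}{4s^2(2+u)}\Big).$$

Since $\nu_j^2\le s^2n$ and $2u/(2+u)\le\log(1+u)$, the last factor is at most $(1+u)^{n/8}$. Also $(r-1)/2\ge3n/8$. The right side is therefore at most $(2\pi s^2)^{-r/2}(1+\delta_j^2)^{-n/4}$. This cancels the factor $(1+\delta_j^2)^{n/4}$ in $\exp(\Psi/4)$.

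The unit sphere of $\mathbb R^r$ has area at most $r(2\pi\mathrm e/r)^{r/2}$. Because $p<r$,

$$r(2\pi\mathrm e/r)^{r/2}(2\pi s^2)^{-r/2}(s^2p/\mathrm e)^{p/2}=r\,\frac{(s^2p/\mathrm e)^{p/2}}{(s^2r/\mathrm e)^{r/2}}\le n.$$

Hence $\mathbb E\Omega(\pi)\le n^{C(l+1)^2}$ for every pattern. By (A2) and Markov's inequality, with probability at least $1-\exp(-t)$,

$$\sum_{\pi\in\mathcal P_0}\Omega(\pi)\le\exp\big(t+CK(l+1)^3\log n\big).\tag{A3}$$

*Step 3: a lower bound from one chain.* Assume $\mathcal G$. Then $\|N_j\|\le n$ for all patterns and frames, and the Frobenius norm of $\mathcal A$ is at most $n^C$. The quantities $\xi_j$ and $\Psi$ are $n^C$-Lipschitz in the pattern and the frame. For $Y$, this uses the lower bound $\|\tau_je_i\|\ge s$ from (10).

Take a tame chain with frame $(e_j)$ and a probe, and let $\Psi_*$ be their value of $\Psi$. Let $\pi\in\mathcal P_0$ lie in the cell of their pattern. We restrict the integral $\Omega(\pi)$ to frames $(e_j')$ with $\|e_j'-e_j\|\le n^3\eta_j$ for all $j$. For large $K$, we have $\Psi\ge\Psi_*-1$ on this set.

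Fix such $e_1',\dots,e_{j-1}'$, and let $E$ be the orthogonal complement of $e_0,e_1',\dots,e_{j-1}'$. These vectors and $\pi$ determine $N_j$. As a function of $e=e_j'\in E$, the vector $\xi_j(e)$ is affine with linear part $N_j$. Let $\bar e$ be the normalized projection of $e_j$ onto $E$. Since $\xi_j=0$ for the given chain,

$$\|\bar e-e_j\|+\|\xi_j(\bar e)\|\le n^C\eta_{j-1}=n^{C-K}\eta_j.$$

Consider the points $e=\sqrt{1-\|v\|^2}\,\bar e+v$, where $v\in E\cap\bar e^\perp$ and

$$\|N_jv\|^2+\gamma^2\|v\|^2\le2n\eta_j^2.\tag{A4}$$

Here $\|v\|^2\le2n^5\eta_j^2$. For large $K$, it follows that $\|e-e_j\|\le n^3\eta_j$ and $\|\xi_j(e)-N_jv\|\le\eta_j/n$. Thus $\|\xi_j(e)\|^2\le\|N_jv\|^2+\eta_j^2$.

Let $S$ be the compression of $N_j^2+\gamma^2I$ to $E\cap\bar e^\perp$. Then

$$\det S=D(N_j)^2\,\bar e^T(N_j^2+\gamma^2I)^{-1}\bar e\le D(N_j)^2/\gamma^2.$$

By Markov's inequality, the ellipsoid (A4) carries at least half of the integral of $\exp(-v^TSv/(2\eta_j^2))$. Surface measure dominates $dv$. Therefore

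$$\int_{\|e-e_j\|\le n^3\eta_j}f_j(\xi_j(e))\,de\ge\frac{\gamma}{2\sqrt{2\pi\mathrm e}\,\eta_jD(N_j)}\ge\frac1{D(N_j)}.\tag{A5}$$

If $\|N\|\le n$ and $N'$ is a compression of $N$ of codimension one, then $D(N)/D(N')$ is the modulus of a Schur complement of $N-\sqrt{-1}\,\gamma I$. It is at most $n+\gamma+n^2/\gamma\le2n^4$. Hence $D_j\ge(2n^4)^{-l}D(N_j)$.

Insert this bound in $\Omega(\pi)$, and use (A5) to integrate over $e_l',\dots,e_1'$ in this order. We obtain

$$\Omega(\pi)\ge(2n^4)^{-l^2}\exp\big((\Psi_*-1)/4\big).$$

Together with (A3), this proves (11). ∎
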